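# The Critical Nullity of a Bias-Compensated Procedure for Identifying Linear Systems in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A propagation path is often sounded with a few tones, while the model fitted to it has more taps than those tones can determine. The input correlation matrix $R$ is then singular. One still hopes that the identifier will remain bounded and will find the response of the path at the frequencies sent.

Holmes (Ref. 1) treats a system $v_m=\sum_{j=0}^{\ell-1}\phi_ju_{m-j}$ whose input and output are observed as $u'_m=u_m+\epsilon_m$ and $v'_m=v_m+\delta_m$. His estimates are updated once every $\ell$ samples. Write $\mathbf u_n=(u_{n\ell},\dots,u_{n\ell-\ell+1})^T$, and define $\boldsymbol\epsilon_n$ and $\mathbf u'_n$ likewise. His second algorithm, now called bias-compensated LMS, is

$$y_{n+1}=y_n-4a_n\left[\mathbf u'_n(\mathbf u'_n)^T-\sigma_\epsilon^2I\right]y_n+4a_n\mathbf u'_nv'_{n\ell}.\tag{1}$$

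For square-summable gains with $\sum a_n=\infty$, he shows that $y_n\to\phi$ if $R$ is positive definite, and that $R(y_n-\phi)\to0$ if $R$ is singular and the input noise is absent.

This article asks what happens when $R$ is singular and the input noise is present. The compensation then cancels the only restoring force in the null space of $R$, and leaves a multiplicative noise there. We assume Gaussian measurement noise and a class of bounded inputs that includes sums of tones. The answer depends on the nullity $k$ of $R$:

- Some constant gain keeps the estimate bounded in probability **if and only if $k\le2$**. For $k\ge3$, every constant gain gives exponential divergence with probability one.
- For $k\le2$ and gains proportional to $n^{-\alpha}$, $0<\alpha\le1/2$, the estimate has a limit law that does not depend on the gains or the starting point. It is a Cauchy law for $k=1$, and a Student law with half a degree of freedom for $k=2$.
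- For $k=3$ and these gains, the estimate tends to infinity almost surely if and only if $\alpha<1/4$.

We also find all gains proportional to $n^{-\alpha}$, $0<\alpha\le1$, for which $R(y_n-\phi)\to0$, and the threshold for a leakage that removes the divergence.

Related work is found in Refs. 2–9. Drift of ordinary LMS under poor excitation is studied in Ref. 2. Ref. 3 proves convergence for all $0<\alpha<1$ when the mean dynamics are strictly stable. Ref. 4 treats marginally stable mean dynamics in mean square, using averaging and a gain of order $N^{-1/2}$ over $N$ steps. The closest stability result is the logarithmic criterion of Ref. 5 for homogeneous scalar recursions with constant gain, which corresponds to $k=1$. Finite-horizon diffusion limits along sets of minimizers appear in Ref. 6, and Student laws appear in a full-rank diffusion model in Ref. 7.

The coefficient $(k-3)/2$ below comes from the familiar comparison of radial and transverse variances (Refs. 8 and 9). That comparison concerns small gains and is inconclusive at $k=3$. The main new tool here is an exact inequality, Lemma 1, valid for every gain and every disturbance from the excited directions.

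## 2. Development of the Error Equations

Let $\gamma_n=4\sigma_\epsilon^2a_n>0$. Let $\mathcal F_n$ be generated by the inputs and noises in the blocks before the $n$th. The following conditions will be used.

(a) The noise samples are independent of one another and of the input. They are Gaussian with zero means and variances $\sigma_\epsilon^2>0$ and $\sigma_\delta^2>0$. The vector $y_1$ is nonrandom.

(b) Every $\mathbf u_n$ lies in the range of a positive semidefinite matrix $R\ne0$ of nullity $k\ge1$.

(c) The $\mathbf u_n$ are uniformly bounded, and $E[\mathbf u_n\mathbf u_n^T\mid\mathcal F_n]=R+H_{n+1}-H_n$ for a bounded sequence of nonrandom matrices $H_n$.

(d) The gains are nonrandom, $\gamma_n\to0$, and $\gamma_{n+1}-\gamma_n=O(\gamma_n^2)$.

Condition (c) holds with $H_n=0$ for bounded, independent, identically distributed blocks. Conditions (b) and (c) also hold for a sum of $L<\ell/2$ tones whose numbers $e^{\pm i\omega_j\ell}$ are all distinct. The oscillating terms of $\mathbf u_n\mathbf u_n^T$ then have bounded partial sums, and $k=\ell-2L$. Condition (d) implies that $1/\gamma_n$ has bounded increments, so $\sum\gamma_n=\infty$.

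Divide all signals by $\sigma_\epsilon$. It is convenient to allow a leakage parameter $\beta\ge0$:

$$y_{n+1}=e^{-\beta\gamma_n^2}\left[(1+\gamma_n)y_n-\gamma_n\mathbf u'_n(\mathbf u'_n\cdot y_n-v'_{n\ell})\right].\tag{2}$$

Equation (1) is the case $\beta=0$. Let $P$ and $Q$ be the orthogonal projections on the range and null space of $R$, and put

$$\psi=P\phi,\qquad x_n=P(y_n-\phi),\qquad z_n=Qy_n,\qquad \zeta_n=P\boldsymbol\epsilon_n,\qquad \xi_n=Q\boldsymbol\epsilon_n .$$

With $\eta_n=\mathbf u_n\cdot x_n+\zeta_n\cdot(\psi+x_n)-\delta_{n\ell}$, Eq. (2) becomes

$$z_{n+1}=e^{-\beta\gamma_n^2}\left[(1+\gamma_n)z_n-\gamma_n\xi_n(\xi_n\cdot z_n+\eta_n)\right],\tag{3}$$

$$\psi+x_{n+1}=e^{-\beta\gamma_n^2}\left[(1+\gamma_n)(\psi+x_n)-\gamma_n(\mathbf u_n+\zeta_n)(\xi_n\cdot z_n+\eta_n)\right].\tag{4}$$

Let $\mathcal G_n$ be generated by $\mathcal F_n$, $\mathbf u_n$, $\zeta_n$ and $\delta_{n\ell}$. Then $\eta_n$ is $\mathcal G_n$-measurable, and $\xi_n$ is a standard $k$-dimensional Gaussian vector independent of $\mathcal G_n$. Since $\sigma_\delta>0$, Eq. (3) gives $z_n\ne0$ almost surely for $n\ge2$. The variables $g_n=\xi_n\cdot z_n/|z_n|$, $n\ge2$, are therefore independent standard Gaussian variables.

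Finally, define

$$\nu=\beta+\frac{3-k}{2},\qquad c^2=|\psi|^2+\frac{\sigma_\delta^2}{\sigma_\epsilon^2},\qquad T_n=\sum_{j<n}\gamma_j^2 .$$

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The index $n$ is often dropped in one-step calculations.

## 3. Divergence for Nullity Three or More

For a unit vector $e$ and a standard Gaussian vector $\xi$ in $\mathbb R^k$, put $g=\xi\cdot e$ and

$$Y=\log\left|(1+\gamma)e-\gamma\xi(g+h)\right|,\qquad \Lambda_k(\gamma,h)=E[Y].$$

By Eq. (3),

$$\log|z_{n+1}|-\log|z_n|=Y_n-\beta\gamma_n^2,\tag{5}$$

where $Y_n$ is $Y$ evaluated at $\xi_n$, $\gamma_n$, $e=z_n/|z_n|$ and $h=\eta_n/|z_n|$.

**Lemma 1.** The function $\Lambda_3(\gamma,h)$ is even in $h$ and nondecreasing in $|h|$. For all $k\ge3$, $\gamma>0$ and real $h$,

$$\Lambda_k(\gamma,h)\ge\Lambda_3(\gamma,h)\ge\frac13\left(\frac{\gamma}{1+\gamma}\right)^3 .$$

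*Proof.* Projection on a three-dimensional subspace containing $e$ gives the first inequality.

Now let $k=3$. Then $t=g/|\xi|$ is uniform on $[-1,1]$ and independent of $|\xi|$. Put $\mu=\gamma/(1+\gamma)$. Resolving the vector in the definition of $Y$ along and across $\xi$, we obtain

$$\Lambda_3=-\log(1-\mu)+E\,J(1-\mu|\xi|^2,\ \mu|\xi|h),\tag{6}$$

where

$$J(b,d)=\frac14\int_{-1}^1\log\left[1-t^2+(d-bt)^2\right]dt .$$

The function $J$ is continuous and is even in each argument.

We first show that $J$ increases with $d>0$. We may take $b\ge0$. For $d\ne b$,

$$\frac{\partial J}{\partial d}=\frac12\int_{-1}^1\frac{d-bt}{1-t^2+(d-bt)^2}\,dt ,$$

which is positive if $d>b$. If $0<d<b$, put $q=(b+d)/(b-d)>1$ and substitute $t=(qs-1)/(qs+1)$. Replacing $s$ by $1/s$ on the range $s>1$ then gives

$$\frac{\partial J}{\partial d}=\int_0^1\frac{q(b+d)(1-s)}{4qs+(b+d)^2(1-s)^2}\left[\frac1{1+qs}-\frac1{q+s}\right]ds .$$

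This is positive, because $(q+s)-(1+qs)=(q-1)(1-s)$. The monotonicity in $|h|$ follows.

It remains to bound $J(b,0)$. For $0<b\le1$, put $w=(1-b)/2$, $\tau=w/(1-w)$ and $t=\cos\theta$. Then

$$1-t^2+b^2t^2=(1-w)^2\,|1-\tau e^{2i\theta}|^2,\qquad \frac12\int_0^\pi\cos2j\theta\,\sin\theta\,d\theta=-\frac1{4j^2-1}.$$

Expanding the logarithm yields

$$J(b,0)=\log(1-w)+\sum_{j\ge1}\frac{\tau^j}{j(4j^2-1)}\ge\log(1-w)+\frac\tau3+\frac{\tau^2}{30}
=\sum_{j\ge1}\left(\frac13+\frac{j-1}{30}-\frac1j\right)w^j .$$

The terms with $j\ge3$ are nonnegative. Hence

$$J(1-s,0)\ge-\frac s3-\frac{s^2}{30}\tag{7}$$

for $0\le s<1$, and by continuity for $s=1$. Since $J(b,0)\ge J(0,0)$ for every $b$, Eq. (7) also holds for $s>1$.

Using $E|\xi|^2=3$ and $E|\xi|^4=15$ in Eq. (6), we conclude that

$$\Lambda_3\ge-\log(1-\mu)-\mu-\mu^2/2\ge\mu^3/3 .\qquad\blacksquare$$

We next bound the fluctuations of $Y$.

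**Lemma 2.** Let $k\ge3$, $r=\gamma(1+h^2)^{1/2}$ and $\chi=\min(1,\gamma^2h^2)$. The following hold with constants depending only on $k$.

(i) $\operatorname{Var}Y\le C\min(1,r^2)$. If $k\ge4$, then also $E[Y]\ge\kappa\min(1,r^2)$.

(ii) For all sufficiently small $\gamma$ and all $h$,

$$E[Y]\ge\tfrac12(k-3)\gamma^2+\kappa\chi-C\gamma^3,\qquad \operatorname{Var}\left[Y+\gamma(g^2-1)\right]\le C(\chi+\gamma^4).$$

*Proof.* The variable $\Pi=\exp(2Y)$ is a polynomial of degree four in $\xi$. The Carbery–Wright inequality (Ref. 10) states that every nonzero polynomial of degree at most four in a standard Gaussian vector satisfies $\Pr(|\Pi|\le s\|\Pi\|_2)\le Cs^{1/4}$. Together with Chebyshev's inequality, it shows that each moment of $Y-\frac12\log\|\Pi\|_2$ is bounded uniformly in $\gamma$ and $h$. In particular, $\operatorname{Var}Y\le C$.

Suppose that $r\le1$. Then $1\le\|\Pi\|_2\le C$, so the moments of $Y$ itself are bounded. With $\Delta=\gamma[e-\xi(g+h)]$,

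$$Y=e\cdot\Delta+\tfrac12|\Delta|^2-(e\cdot\Delta)^2+O\left(|\Delta|^3(1+|Y|)\right).$$

This is Taylor's formula when $|\Delta|\le1/2$, and is immediate otherwise. The remainder is $O(r^3)$ in $L^2$. We have $e\cdot\Delta=-\gamma(g^2-1+gh)$ and $E|\Delta|^2=\gamma^2(k+1+kh^2)$. Therefore

$$E[Y]=\tfrac12\gamma^2\left[k-3+(k-2)h^2\right]+O(r^3),\qquad \left\|Y+\gamma(g^2-1)+\gamma gh\right\|_2=O(r^2).\tag{8}$$

Both variance bounds follow, since $r>1$ and $\gamma\le1/2$ imply $\chi\ge3/4$.

By Eq. (8), there is $t_0>0$ such that, for small $\gamma$ and $\gamma|h|\le t_0$,

$$E[Y]\ge\tfrac12(k-3)\gamma^2+\tfrac14\gamma^2h^2-C\gamma^3 .$$

Choose $t_0$ to serve in dimension three as well. If $\gamma|h|>t_0$, Lemma 1 gives $E[Y]\ge\Lambda_3(\gamma,t_0/\gamma)\ge t_0^2/4-C\gamma^3$. This proves (ii).

Finally, let $k\ge4$ and take $e$ as the first coordinate vector. Let $\Pi_3$ be the contribution of the first three coordinates to $\Pi$. Consider the event that $1\le|g|\le2$, $gh\ge0$, the second and third coordinates of $\xi$ have modulus at most 1, and the fourth has modulus at least 1. Its probability is bounded below. On it, $\Pi_3\le C(1+r^2)$ and $\Pi\ge\Pi_3+r^2$. Since $\Pi\ge\Pi_3$ everywhere, $\Lambda_k-\Lambda_3\ge\kappa\min(1,r^2)$. Lemma 1 completes (i). ∎

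We shall use the following standard fact. Let adapted variables $X_n$ have bounded conditional variances $s_n$ and conditional means $m_n\ge\kappa s_n$. Then, almost surely,

$$\sum_{j<n}X_j\ge\frac12\sum_{j<n}m_j-O(1).\tag{9}$$

Indeed, the martingale $\sum(X_j-m_j)$ converges where $\sum s_j<\infty$, and is $o(\sum_{j<n}s_j)$ elsewhere.

**Theorem 1.** Suppose that Conditions (a) and (b) are met and $\beta=0$.

(i) If $k\ge3$ and $\gamma_n$ equals any constant $\gamma>0$, then, almost surely,

$$\liminf_{n\to\infty}\frac1n\log|y_n|\ge\frac13\left(\frac\gamma{1+\gamma}\right)^3 .$$

(ii) If $k\ge4$ and each $\gamma_n$ is chosen by any rule from the earlier blocks, then $|y_n|\to\infty$ almost surely on the event $\sum\gamma_n^2=\infty$.

*Proof.* Use Eq. (5), condition on $\mathcal G_n$, and note that $|y_n|\ge|z_n|$. Part (i) follows from Lemma 1 and the strong law for martingale differences with bounded variances. Part (ii) follows from Lemma 2(i) and Eq. (9), because $\sum\min(1,\gamma_n^2)=\infty$ on the stated event. ∎

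## 4. The Estimate Error

Upper bounds require control of $x_n$ and $z_n$ together. In this section we assume Conditions (a)–(c). We also assume either Condition (d) with $n$ large, or a sufficiently small constant gain.

We may replace $H_n$ by $PH_nP$. The usual averaging substitution $\tilde x_n=(I+\gamma_nH_n)x_n$ satisfies $|x_n|/2\le|\tilde x_n|\le2|x_n|$. Equation (4) gives

$$E[x_{n+1}\mid\mathcal F_n]=x_n-\gamma_n(R+H_{n+1}-H_n)x_n+O\left(\beta\gamma_n^2(1+|x_n|)\right).$$

The terms in $H$ cancel to first order after the substitution, so

$$E[\tilde x_{n+1}\mid\mathcal F_n]=(I-\gamma_nR)\tilde x_n+O\left(\gamma_n^2(|\tilde x_n|+\beta)\right).\tag{10}$$

From Eq. (3),

$$E[z_{n+1}\mid\mathcal F_n]=e^{-\beta\gamma^2}z,\qquad \operatorname{Cov}[z_{n+1}\mid\mathcal F_n]=\gamma^2e^{-2\beta\gamma^2}\left\{\left(|z|^2+E[\eta^2\mid\mathcal F_n]\right)Q+zz^T\right\},\tag{11}$$

where $E[\eta^2\mid\mathcal F_n]=c^2+O(|x|+|x|^2)$.

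Define

$$S=(1+|z|^2)^{1/2},\qquad W=(S^4+|\tilde x|^4)^{1/4},\qquad \rho=\frac{1+|\tilde x|^2}{W^2}\le2 .$$

Thus $W$ is comparable to $1+|y|$. The fourth powers keep the noise in $\tilde x$ out of the leading drift of $W$. Put $F_p=W^p/p$ for $p\neq0$ and $F_0=\log W$. Let $\lambda$ be the least positive eigenvalue of $R$.

**Lemma 3.** For each real $p$, the increment of $F_p$ at step $n$ is at most $W^p[-\gamma(g^2-1)+D_p]$, where

$$E[D_p\mid\mathcal F_n]\le(p-\nu)\gamma^2-\frac\lambda2\gamma\frac{|\tilde x|^4}{W^4}+C\frac{\gamma^2}{W^2}+C\gamma^3,\qquad E[D_p^2\mid\mathcal F_n]\le C(\gamma^2\rho+\gamma^4).$$

*Proof.* Let $\Delta=(\Delta\tilde x,\Delta z)$ be the increment of $(\tilde x,z)$, and let $\theta=|\Delta|/W$. By Eqs. (3) and (4), each conditional moment of $\theta/\gamma$ is bounded.

The increment of $F_p$ is at most

$$\nabla F_p\cdot\Delta+\tfrac12\Delta^T(\nabla^2F_p)\Delta+CW^p(\theta^3+\theta^{3+|p|}).\tag{12}$$

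For $\theta\le1/2$ this is Taylor's formula, since $W$ is 1-Lipschitz and the derivatives of $F_p$ of order $j\ge1$ are $O(W^{p-j})$. For $\theta>1/2$, the increment is at most $\int_W^{W(1+\theta)}t^{p-1}dt$. The last term of Eq. (12) then dominates this integral and the other two terms.

Define $D_p$ by equating Eq. (12) to $W^p[-\gamma(g^2-1)+D_p]$. With $e=z/|z|$, we have $|z|^2/W^2=1+O(\rho)$ and

$$W^{-p}\,\nabla F_p\cdot\Delta=W^{-4}\left(S^2z\cdot\Delta z+|\tilde x|^2\tilde x\cdot\Delta\tilde x\right),\tag{13}$$

$$W^{-p}\,\nabla^2F_p=W^{-2}\left[Q+(p-2)ee^T+O(\rho)\right].$$

By Eqs. (10) and (11), the conditional mean of Eq. (13) is at most

$$-\beta\gamma^2-\lambda\gamma|\tilde x|^4/W^4+C(\gamma^2\rho+\gamma^3).$$

Also, $E[\Delta z\,\Delta z^T\mid\mathcal F_n]=\gamma^2W^2[Q+ee^T+O(\rho+\gamma^2)]$. The quadratic term of Eq. (12) therefore contributes

$$\tfrac12\gamma^2[k+1+2(p-2)]+O(\gamma^2\rho+\gamma^4)$$

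to the mean of $D_p$, and the last term contributes $O(\gamma^3)$. The first assertion now follows from

$$C\gamma^2|\tilde x|^2/W^2\le\tfrac12\lambda\gamma|\tilde x|^4/W^4+C^2\gamma^3/(2\lambda).\tag{14}$$

For the second assertion, all estimates are in conditional $L^2$. We have

$$z\cdot\Delta z=-\gamma|z|^2(g^2-1)-\gamma|z|g\eta+O(\gamma^2W^2),\qquad g\eta=O(W\sqrt\rho).$$

Hence Eq. (13) equals $-\gamma(g^2-1)+O(\gamma\sqrt\rho+\gamma^2)$. The remaining terms of $D_p$ are $O(\gamma^2)$. ∎

**Lemma 4.** If Conditions (a)–(d) are met, $0<p\le2$, and $\gamma_n^{p/2}E[W_n^p]\to0$, then $E|x_n|^p\to0$.

*Proof.* Put $U_n=|\tilde x_n|^2+\gamma_nS_n^2$. Equations (10) and (11), the bound $E[|\Delta|^2\mid\mathcal F_n]\le C\gamma^2W^2$, and Condition (d) give

$$E[U_{n+1}\mid\mathcal F_n]\le(1-\kappa\gamma)U+C\gamma^2S^2 .$$

The concave function $t^{p/2}$ lies below its tangent at $U$, and $U\ge\gamma S^2$. Hence

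$$E[U_{n+1}^{p/2}]\le(1-\kappa\gamma_n)E[U_n^{p/2}]+C\gamma_n\cdot\gamma_n^{p/2}E[S_n^p].$$

The last term is $o(\gamma_n)$ and $\sum\gamma_n=\infty$, so $E[U_n^{p/2}]\to0$. ∎

## 5. Convergence to a Limit Law

For Holmes's algorithm, the hypothesis $\nu>0$ of the next theorem means that $k\le2$.

**Theorem 2.** Suppose that Conditions (a)–(c) are met and $\nu>0$.

(i) For each sufficiently small constant gain, $y_n$ is bounded in probability.

(ii) If Condition (d) is met and $\sum\gamma_n^2=\infty$, then $y_n$ converges in distribution to $P\phi+Z$. The vector $Z$ lies in the null space of $R$ and has the Student density with $\nu$ degrees of freedom,

$$\pi(z)\propto\left(c^2+2|z|^2\right)^{-(k+\nu)/2}.\tag{15}$$

*Proof.* Fix $0<p<\min(\nu,2)$. For small gains, Lemma 3 gives

$$E[W_{n+1}^p\mid\mathcal F_n]\le(1-\kappa\gamma^2)W^p-\kappa\gamma W^{p-4}|\tilde x|^4+C\gamma^2 .\tag{16}$$

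Thus $\sup_nE[W_n^p]<\infty$, which proves (i). In case (ii), Lemma 4 shows that $x_n\to0$ in probability. It remains to find the limit law of $z_n$.

Consider the diffusion in the null space

$$dZ_t=-\beta Z_t\,dt+(c^2+|Z_t|^2)^{1/2}\,d\mathbf b_t+Z_t\,db^0_t ,$$

driven by independent $k$-dimensional and scalar Brownian motions. Its covariance is $A(z)=(c^2+|z|^2)I+zz^T$. Denote its generator by $\mathcal L$ and its semigroup by $\mathcal P_t$.

We have $\operatorname{div}A=(k+3)z$ and $A\nabla\log\pi=-2(k+\nu)z$. Hence $\frac12\operatorname{div}(A\pi)=-\beta z\pi$, and so $\int(\mathcal Lf)\pi=0$ for smooth $f$ of compact support. Since the coefficients are Lipschitz, this makes $\pi$ invariant (Ref. 11, Theorem 4.9.17).

Furthermore, $\mathcal LS^p=pS^p[p-\nu+O(S^{-2})]\le-\kappa S^p+C$. Compact sets are small sets, because the diffusion is smooth and elliptic. By Theorem 6.1 of Ref. 12, these two properties imply

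$$\Big|\mathcal P_tf(z)-\int f\pi\Big|\le C\|f\|_\infty\,S^p\,e^{-\kappa t}.\tag{17}$$

We now compare the recursion with the diffusion. Fix a smooth $f$ of compact support and numbers $t,K>1$. For large $n$, choose $m<n$ with $t\le T_n-T_m\le t+1$. Then $m\to\infty$ with $n$. Let $\tau$ be the first $j\ge m$ with $W_j>K$. Summing Eq. (16) up to $\tau\wedge n$ gives

$$\Pr(\tau\le n)\le C(1+t)K^{-p},\qquad E\sum_{m\le j<\tau\wedge n}\gamma_j|\tilde x_j|^4\le C(1+t)K^{4-p}.\tag{18}$$

The coefficients of the diffusion have bounded derivatives of every positive order. Therefore $\mathcal P_sf$ is smooth, has bounded space derivatives for $s\le t+1$, and satisfies $\partial_s\mathcal P_sf=\mathcal L\mathcal P_sf$. Put $M_j=\mathcal P_{T_n-T_j}f(z_j)$. Taylor's formula and Eq. (11) give

$$\left|E[M_{j+1}-M_j\mid\mathcal F_j]\right|\le C_{K,t,f}\left(\gamma_j^2|\tilde x_j|+\gamma_j^3\right),\qquad m\le j<\tau\wedge n .$$

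By Hölder's inequality and Eq. (18), the expected sum of these errors is $O(\sup_{j\ge m}\gamma_j^{1/4})$, which tends to zero.

Now $M_n=f(z_n)$, and $M_{\tau\wedge n}=M_n$ unless $\tau\le n$. Applying Eq. (17) to $M_m$, we obtain

$$\limsup_{n\to\infty}\Big|Ef(z_n)-\int f\pi\Big|\le C\|f\|_\infty\left[(1+t)K^{-p}+e^{-\kappa t}\right].$$

Let $K\to\infty$ and then $t\to\infty$. ∎

## 6. The Rate of Divergence

**Theorem 3.** Suppose that Conditions (a)–(d) are met and $\sum\gamma_n^2=\infty$. The following hold almost surely.

(i) If $\nu<0$, then $T_n^{-1}\log|y_n|\to-\nu=\frac12(k-3)-\beta$.

(ii) Let $k=3$, $\beta=0$ and $\gamma_n=an^{-\alpha}$. If $0<\alpha<1/4$, then $\log|y_n|$ eventually lies between two positive multiples of $n^{1-3\alpha}$. If $1/4\le\alpha\le1/2$, then $\liminf|y_n|<\infty$ and $\limsup|y_n|=\infty$.

*Proof.* Put

$$B_n=-\sum_{2\le j<n}\gamma_j(g_j^2-1),\qquad V_n=\sum_{j<n}\gamma_j^3=o(T_n).$$

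The terms of $B_n$ are independent. Hence $B_n=o(T_n)$ almost surely, and $B_n/\sqrt{2T_n}$ is asymptotically standard Gaussian. By the zero-one law, $B_n/\sqrt{T_n}$ has upper limit $+\infty$ and lower limit $-\infty$ almost surely.

For $k\ge3$, Lemma 2(ii) allows Eq. (9) to be applied to

$$Y_n+\gamma_n(g_n^2-1)-\tfrac12(k-3)\gamma_n^2+(C+1)\gamma_n^3 .$$

With Eq. (5), this gives

$$\log|z_n|\ge-\nu T_n+B_n-CV_n-O(1).\tag{19}$$

If $\nu<0$, then $k\ge4$, and Eq. (19) gives the lower bound in (i). In particular, $W_n\to\infty$. Lemma 3 with $p=0$ now bounds the increments of $\log W_n$ by variables with conditional means at most $(-\nu+o(1))\gamma_n^2$ and conditional variances $O(\gamma_n^2)$. The martingale strong law gives the upper bound.

Now let $k=3$ and $\beta=0$. A suitable convex combination of the lower bounds in Lemmas 1 and 2(ii) gives $E[Y]\ge\kappa(\chi+\gamma^3)$ for small $\gamma$. Equation (9) then applies to $Y_n+\gamma_n(g_n^2-1)$, and

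$$\log|z_n|\ge B_n+\kappa V_n-O(1).\tag{20}$$

For an upper bound, use $F_0+F_{-1}=\log W-1/W$. Its increment is at most $-\gamma(g^2-1)+D$, where

$$D=D_0+W^{-1}\left[D_{-1}-\gamma(g^2-1)\right].$$

The mean of the second term contains $-\gamma^2/W$, which dominates the errors $C\gamma^2/W^2$ once $W$ exceeds a large constant $K$. Thus Lemma 3 and Eq. (14) give, for $W>K$,

$$E[D\mid\mathcal F_n]\le-\gamma^2\rho+C\gamma^3,\qquad E[D^2\mid\mathcal F_n]\le C(\gamma^2\rho+\gamma^4).$$

Apply Eq. (9) to $\mathbf 1_{\{W>K\}}[(C+1)\gamma^3-D]$. On the event that $W_n>K$ for all large $n$, we obtain

$$0\le\log W_n\le B_n+CV_n+O(1).\tag{21}$$

If $\alpha<1/4$, then $V_n$ is of order $n^{1-3\alpha}$ and $\sum\gamma_n^2/V_n^2<\infty$. Hence $B_n=o(V_n)$ almost surely, and Eqs. (20) and (21) give the stated growth.

If $1/4\le\alpha\le1/2$, then $V_n=O(\sqrt{T_n})$. The right side of Eq. (21) has lower limit $-\infty$, so $W_n\le K$ infinitely often. Equation (20) gives $\limsup|z_n|=\infty$. ∎

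## 7. Convergence to a Subspace

We can now decide, for power-law gains, when the conclusion of Holmes's Theorem 3 survives input noise.

**Theorem 4.** Suppose that Conditions (a)–(c) are met, $\beta=0$, and $\gamma_n=an^{-\alpha}$ with $a>0$ and $0<\alpha\le1$. Then $R(y_n-\phi)\to0$ exactly in the following cases.

| Exponent | In probability | In mean square |
|---|---|---|
| $\alpha>1/2$ | always | always |
| $\alpha=1/2$ | $2(k-3)a^2<1$ | $2(k+1)a^2<1$ |
| $\alpha<1/2$ | $k\le2$ | never |

*Proof.* Condition (d) holds, and $|R(y_n-\phi)|$ is comparable to $|x_n|$. For $0<p\le2$, Lemma 3 gives

$$E[W_{n+1}^p]\le\left[1+p(p-\nu)\gamma_n^2+C\gamma_n^3\right]E[W_n^p]+C\gamma_n^2 .$$

If $\alpha>1/2$, then $E[W_n^2]$ is bounded. If $\alpha=1/2$ and $p>\nu$, then

$$\gamma_n^{p/2}E[W_n^p]=O\left(n^{p[(p-\nu)a^2-1/4]}\right).$$

Apply Lemma 4, with $p=2$ for mean square convergence and with small $p$ for convergence in probability when $k\ge3$. Theorem 2 covers $k\le2$ with $\alpha\le1/2$. This proves convergence in all the listed cases.

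For the converse, let $\alpha\le1/2$. The only term of Eq. (4) that is not $\mathcal G_n$-measurable is $-\gamma_n(\mathbf u_n+\zeta_n)(\xi_n\cdot z_n)$. Since $R\neq0$, we have $E[|\mathbf u_n+\zeta_n|^2\mid\mathcal F_n]\ge1$. With Eq. (10), this gives, for large $j$,

$$E\left[|\tilde x_{j+1}|^2\mid\mathcal F_j\right]\ge(1-C\gamma_j)|\tilde x_j|^2+\tfrac14\gamma_j^2|z_j|^2 .$$

Put $n'=n+\lceil1/\gamma_n\rceil$. For large $n$, the gains between $n$ and $n'$ lie in $[\gamma_n/2,\gamma_n]$. Since $|z_j|^2$ is a submartingale, iteration yields

$$E\left[|\tilde x_{n'}|^2\mid\mathcal F_n\right]\ge\kappa\left(|\tilde x_n|^2+\gamma_n|z_n|^2\right).\tag{22}$$

By Eq. (11), $E|z_{n+1}|^2\ge[1+(k+1)\gamma_n^2]E|z_n|^2$. Outside the cases in the last column, $\gamma_nE|z_n|^2$ is therefore eventually bounded away from zero. Equation (22) then excludes mean square convergence.

Outside the cases in the middle column, either $k\ge3$ and $\alpha<1/2$, or $\alpha=1/2$ and $2(k-3)a^2\ge1$. In each case Eq. (19) or (20) gives

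$$\log\left(\gamma_n^{1/2}|z_n|\right)\ge B_n-o(\sqrt{T_n})\quad\text{almost surely}.$$

Hence the events $\mathcal A_n=\{\gamma_n|z_n|^2\ge1\}$ satisfy $\liminf\Pr(\mathcal A_n)\ge1/2$.

The vector $(\tilde x_j,\sqrt{\gamma_j}\,z_j,\sqrt{\gamma_j})$ has squared norm $U_j$, as defined in Lemma 4. Its increment has conditional mean $O(\gamma_j\sqrt{U_j})$ and conditional $L^4$ norm $O(\sqrt{\gamma_jU_j})$. Expanding the fourth power of the norm gives $E[U_{j+1}^2\mid\mathcal F_j]\le(1+C\gamma_j)U_j^2$. Thus

$$E\left[|\tilde x_{n'}|^4\mid\mathcal F_n\right]\le CU_n^2 .$$

On $\mathcal A_n$ we have $U_n\ge1$, and the right side of Eq. (22) is at least $\kappa U_n/2$. The Paley–Zygmund inequality now shows that $\Pr(|\tilde x_{n'}|^2\ge\kappa/4\mid\mathcal F_n)$ is bounded below on $\mathcal A_n$. This excludes convergence in probability. ∎

## 8. An Example

Let the input be one tone of frequency $\omega$, with $e^{2i\omega\ell}\ne1$, so that $k=\ell-2$. Assume Condition (a). The theorems give the following behavior for Eq. (1), at every signal-to-noise ratio.

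| Taps $\ell$ | Small constant gain | Gain $\gamma_n=an^{-\alpha}$, $0<\alpha\le1/2$ |
|---|---|---|
| 3 | bounded in probability | Cauchy limit of scale $c/\sqrt2$ |
| 4 | bounded in probability | limit density proportional to $(c^2+2\lvert z\rvert^2)^{-5/4}$ |
| 5 | diverges exponentially | unbounded, and tends to infinity exactly when $\alpha<1/4$ |
| 6 or more | diverges exponentially | $\log\lvert y_n\rvert\sim\frac12(\ell-5)T_n$ |

Take $\ell=10$, the length used in the example of Ref. 1, and $\gamma_n=a/\sqrt n$. Then $|y_n|=n^{5a^2/2+o(1)}$ almost surely. The estimated response at the tone frequency nevertheless converges to the true one in probability exactly when $a^2<1/10$, and in mean square exactly when $a^2<1/18$.

With leakage $\beta>5/2$, the estimate has a limit law, and the response converges in probability for every $a$. With $\beta<5/2$, the estimate still diverges.

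## 9. Conclusions

In Gaussian noise, and for inputs satisfying Conditions (b) and (c), the bias-compensated procedure with constant gain tolerates two unexcited directions and no more. A mean square analysis cannot detect this boundary, since Eq. (11) makes $E|y_n|^2$ diverge for every $k\ge1$ when $\beta=0$ and $\sum\gamma_n^2=\infty$.

The divergence also affects the quantities that the input does determine. For gains $an^{-\alpha}$ with $0<\alpha<1/2$, three unexcited directions are enough to destroy their consistency. Multiplying each update by $e^{-\beta\gamma_n^2}$ with $\beta>(k-3)/2$ restores convergence in probability.

The proofs use the Gaussian law of the input noise and the disjoint blocks of Ref. 1. Other noise laws, and updates made at every sample, are not covered and may have a different critical nullity.
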